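\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\SO}{\mathcal{S}_{\Omega}}

\title{Rank Determination from a Single Polynomial Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Ashraphijuo, Wang and Aggarwal asserts that, under a combinatorial
condition on the sampling pattern, the rank of a completion of a generic matrix
bounds its unknown rank from above. The theorem is false as printed. We give a
short elementary proof of its rank bound for every pattern for which that bound
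is true, and we determine the exceptions exactly. The proof consists of
differentiating a polynomial relation of least degree among the observed
entries. It shows that any $r(n_1+n_2-r)+1$ entries of an $n_1\times n_2$ matrix
suffice to validate a rank-$r$ completion, wherever they are located. The
original hypothesis guarantees all but one of these entries. The same proof
applies to the CP rank of a tensor. For both models, the original probabilistic
rank bounds follow with no added hypothesis.
\end{abstract}

\begin{IEEEkeywords}
Low-rank data completion, rank estimation, generic matrix, CP rank,
algebraic dependence.
\end{IEEEkeywords}

\section{Introduction}

Low-rank data completion asks for the missing entries of a matrix or tensor of
small rank. Alongside algorithms such as nuclear norm minimization \cite{CR},
there is a body of work on what the positions of the samples imply for generic
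data of a given rank \cite{KTT,PBN,NT}.

When the rank is unknown, a completion of small rank may fit the samples by
accident. Pimentel-Alarc\'on and Nowak \cite{PN} gave a combinatorial condition
that excludes this. Ashraphijuo, Wang and Aggarwal \cite{AWA} then attached a
threshold $r_\Omega$ to each sampling pattern. Their main result
\cite[Theorem~1]{AWA}, on which their other four theorems are modeled, states
that a generic matrix has a completion of rank at most $r_\Omega$ only if its own
rank is at most $r_\Omega$. Their argument rests on the characterization of
finite completability in \cite{PBN}, a monotonicity lemma drawn from Bernstein's
theorem, and an elimination step for each of the finitely many completions.

In this paper we replace all of these steps with a parameter count and one
derivative. The statement needs a correction, because it is already false for a
$2\times2$ matrix with three observed entries. The correction is the smallest
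possible: we prove the rank bound for all patterns outside an explicit class, and
we prove that it fails for every pattern in that class whenever the true rank
exceeds $r_\Omega$. Each such pattern has exactly $r_\Omega(n_1+n_2-r_\Omega)$
entries.

To see the idea, suppose that an $(r+1)\times(r+1)$ submatrix is observed. Its
determinant vanishes whenever a rank-$r$ completion exists, and it does not
vanish for generic data of larger rank. A general pattern contains no such
submatrix. However, once there are more samples than parameters, some polynomial
in the samples vanishes in rank $r$. We show that such a polynomial of least
degree does the work of the determinant.

The ingredients have precedents. The parameter count is standard; see
\cite[Proposition~2.5]{BBS} and \cite{SXZ}, where it bounds the completion rank
when the observed values are themselves unconstrained and generic. Our
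Lemma~\ref{lem:key} is an elementary form of the classical fact, associated with
Palatini, that secant varieties grow strictly until they fill the ambient space
\cite{Adl}. The derivative step is the observation behind the prolongation
property of secant ideals \cite[Section~3]{LM}, \cite{SS}. The closest argument
we know in matrix completion is that of Bernstein, Blekherman and Sinn
\cite[Proposition~2.8]{BBS}, who add rank-one matrices inductively to show that
typical completion ranks form an interval. Our contribution is the application to
rank determination and the exact range of validity. The proof assumes none of the
results just cited, and it uses no dimension theory of varieties.

Section~\ref{sec:model} fixes the models and the statement to be proved.
Section~\ref{sec:matrix} gives the proof for matrices, its probabilistic form and
the counterexamples. Section~\ref{sec:cp} treats CP tensors, and
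Section~\ref{sec:concl} summarizes the results.

\section{Data Models and Problem Statement}\label{sec:model}

\subsection{Data Models}

Let $\Omega$ be the set of observed positions and let $N=|\Omega|\ge1$. For a real
matrix or tensor $\bW$, let $\bW_\Omega\in\R^N$ list its entries in $\Omega$. We
call $\bW$ a \emph{completion} of the data $\bU$ if $\bW_\Omega=\bU_\Omega$.

\subsubsection{Single-View Matrix}
The data is a generic $n_1\times n_2$ matrix of unknown rank $r^*$. That is,
$\bU=\bX\bY$, where $(\bX,\bY)\in\R^{n_1\times r^*}\times\R^{r^*\times n_2}$ has a
positive joint density. This gives the usual null sets on the manifold of
rank-$r^*$ matrices, since multiplication of full-rank factors is a submersion
onto that manifold. The ranks $r$ and $r^*$ range over
$1,\dots,\min\{n_1,n_2\}$. On this range the quantity
\begin{equation}
D_r=r(n_1+n_2-r)=n_1n_2-(n_1-r)(n_2-r)
\end{equation}
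is strictly increasing.

\subsubsection{CP Tensor}
The CP rank of a tensor in $\R^{n_1\times\dots\times n_d}$ is the least number of
rank-one tensors that sum to it. The data is
\begin{equation}\label{eq:cp}
\mathcal U=\sum_{l=1}^{r^*}\mathbf a_1^l\otimes\dots\otimes\mathbf a_d^l,
\end{equation}
where the vectors $\mathbf a_i^l\in\R^{n_i}$ have a positive joint density.

\subsection{Problem Statement}

We recall the hypotheses of \cite{AWA} for matrices.

\textbf{Assumption $A_r$}: No column has fewer than $r$ observed entries.

A column observed in rows $x_1,\dots,x_l$ gives rise to $l-r$ binary columns, with
supports $\{x_1,\dots,x_r,x_{r+j}\}$ for $1\le j\le l-r$. Together these form the
\emph{constraint matrix}, which has $N-n_2r$ columns.

\textbf{Assumption $B_r$}: One can select $r(n_1-r)$ columns of the constraint
matrix so that any $K'\ge1$ of them, with $f$ nonzero rows in total, satisfy
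$K'\le rf-r^2$.

Let $\SO$ be the set of ranks satisfying both assumptions. Suppose that it is
nonempty, and put $r_\Omega=\max\SO$. We study the following statement.

\textbf{Statement $T_r$}: Almost surely one, and only one, of the following occurs:

(i) $r^*\in\{1,\dots,r\}$;

(ii) no completion of the data has rank in $\{1,\dots,r\}$.

Theorem~1 of \cite{AWA} is $T_{r_\Omega}$, and Corollary~1 there is $T_r$ for
$r\le r_\Omega$. In \cite{AWA} the set $\{1,\dots,r_\Omega\}$ is identified with
$\SO$. The two sets can in fact differ (Example~\ref{ex:gap}), and we do not rely
on their equality. Our goal is to decide $T_r$ for every $\Omega$, $r$ and $r^*$.

\section{Single-View Matrix}\label{sec:matrix}

\subsection{Deterministic Rank Analysis}

An \emph{$r$-relation} is a nonzero real polynomial $P$ in $N$ variables such that
$P(\bW_\Omega)=0$ for every $\bW$ of rank at most $r$. The analysis turns on one
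assumption, which says that $\Omega$ is dependent in the determinantal matroid of
\cite{KTT,NT}.

\textbf{Assumption $R_r$}: An $r$-relation exists.

The first lemma is the usual parameter count.

\begin{lemma}\label{lem:count}
If $N>D_r$, then Assumption $R_r$ holds.
\end{lemma}

\begin{proof}
Consider the products $\bX\bY$ with $\bX\in\R^{n_1\times r}$ and
$\bY\in\R^{r\times n_2}$ in which the top $r\times r$ block $\bX_0$ of $\bX$ is the
identity. Their observed entries are $N$ polynomials of degree at most two in
$D_r$ variables. Substituting them into a polynomial of degree at most $k$ in $N$
variables is a linear map from a space of dimension $\binom{k+N}{N}$ to a space of
dimension $\binom{2k+D_r}{D_r}$. Since $N>D_r$, for large $k$ its kernel contains
some $P\ne0$.

The identity $\bX\bY=(\bX\bX_0^{-1})(\bX_0\bY)$ gives $P((\bX\bY)_\Omega)=0$
whenever $\bX_0$ is invertible. By continuity this holds for all $\bX$ and $\bY$.
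\end{proof}

The second lemma shows that a relation of least degree separates rank $r$ from
rank $r+1$.

\begin{lemma}\label{lem:key}
If $P$ is an $r$-relation of least degree, then $P(\mathbf Z_\Omega)\ne0$ for some
$\mathbf Z$ of rank at most $r+1$.
\end{lemma}

\begin{proof}
As $P\ne0$ and $P(0)=0$, there is a position $x\in\Omega$ for which the partial
derivative $\partial_xP$ is a nonzero polynomial. Its degree is too small for it
to be an $r$-relation, so $(\partial_xP)(\bW_\Omega)\ne0$ for some $\bW$ of rank at
most $r$. Let $\mathbf E_x$ have entry $1$ at $x$ and $0$ elsewhere. The function
$t\mapsto P((\bW+t\mathbf E_x)_\Omega)$ has nonzero derivative at $0$, so it is
nonzero at some $t$. Take $\mathbf Z=\bW+t\mathbf E_x$, and note that $\mathbf E_x$
has rank one.
\end{proof}

The rank bound now follows.

\begin{theorem}\label{thm:main}
Statement $T_r$ holds if $r^*\le r$ or if Assumption $R_r$ holds. In particular, it
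holds for every pattern with $N>D_r$.
\end{theorem}

\begin{proof}
If $r^*\le r$, then (i) holds, and (ii) fails because $\bU$ is its own completion.

Let $r^*>r$, so that (i) fails, and take $P$ and $\mathbf Z$ as in
Lemma~\ref{lem:key}. The matrix $\mathbf Z$ has rank at most $r^*$, so
$P((\bX\bY)_\Omega)$ is a nonzero polynomial on
$\R^{n_1\times r^*}\times\R^{r^*\times n_2}$. The zero set of a nonzero polynomial
has Lebesgue measure zero. Hence $P(\bU_\Omega)\ne0$ almost surely. A completion
$\bW$ of rank at most $r$ would give $P(\bU_\Omega)=P(\bW_\Omega)=0$, so (ii) holds
almost surely.
\end{proof}

Under the hypotheses of \cite{AWA} we obtain the following.

\begin{corollary}\label{cor:awa}
Let $r\le r_\Omega$. Then $R_r$ and $T_r$ hold, except possibly when both
$r=r_\Omega$ and $N=D_{r_\Omega}$.
\end{corollary}

\begin{proof}
Assumption $B_{r_\Omega}$ selects $r_\Omega(n_1-r_\Omega)$ out of $N-n_2r_\Omega$
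columns. Thus $N\ge D_{r_\Omega}\ge D_r$, and outside the stated case one of these
inequalities is strict.
\end{proof}

The next corollary is the corrected form of \cite[Corollaries~2 and~3]{AWA}.

\begin{corollary}\label{cor:opt}
Almost surely, every completion whose rank $r$ satisfies $R_r$ has $r^*\le r$. If
it is also a completion of minimum rank, then $r^*=r$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the finitely many possible values of $r$. The
minimum rank is at most $r^*$ because $\bU$ is a completion.
\end{proof}

The proof of the rank bound is now complete. The following proposition shows that
no true case has been left out, including the boundary case of
Corollary~\ref{cor:awa}. It uses the Jacobian criterion \cite{ER}: $N$ real
polynomials are algebraically independent if and only if their Jacobian matrix has
rank $N$ at some point.

\begin{proposition}\label{prop:conv}
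If $r^*>r$ and Assumption $R_r$ fails, then Statement $T_r$ is false.
\end{proposition}

\begin{proof}
Failure of $R_r$ means that the $N$ components of the map
$(\bX,\bY)\mapsto(\bX\bY)_\Omega$ on $\R^{n_1\times r}\times\R^{r\times n_2}$ are
algebraically independent. The map is therefore a submersion at some point, and
its image contains a nonempty open set $O\subseteq\R^N\setminus\{0\}$.

The pairs in $\R^{n_1\times r^*}\times\R^{r^*\times n_2}$ whose product has its
samples in $O$ form an open set. This set is nonempty, as one sees by padding
smaller factors with zeros. So $\bU_\Omega\in O$ with positive probability, and on
this event both (i) and (ii) fail.
\end{proof}

\begin{remark}
No enumeration of submatrices is needed to apply these results. If $N>D_r$, there
is nothing to check. Otherwise, almost surely, $R_r$ holds if and only if the
Jacobian in the last proof has rank less than $N$ at a random point.
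\end{remark}

\subsection{Probabilistic Rank Analysis}

Now let each entry be observed with probability $p$, independently of the other
entries and of the data. Only the total number of samples has to be controlled.

\begin{proposition}\label{prop:prob}
Let $\delta>0$ and $p\ge D_r/(n_1n_2)+\delta$. With probability at least
$1-\exp(-2\delta^2n_1n_2)$, every completion of rank $s\in\{1,\dots,r\}$ satisfies
$r^*\le s$, with equality if the completion has minimum rank.
\end{proposition}

\begin{proof}
By Hoeffding's inequality \cite{Hoe}, a binomial variable with parameters $m$ and
$p$ is at most $(p-\delta)m$ with probability at most $\exp(-2\delta^2m)$. Taking
$m=n_1n_2$, we get $N>D_r\ge D_s$ with the stated probability. Apply
Lemma~\ref{lem:count} and Corollary~\ref{cor:opt}.
\end{proof}

This contains \cite[Corollary~4]{AWA}. The hypotheses there imply
$r(n_1-r)\le n_2$ and $p>2r/n_1+n_1^{-1/4}$. Then $D_r\le2rn_2$, so we may take
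$\delta=n_1^{-1/4}$. The resulting probability $1-\exp(-2n_2\sqrt{n_1})$ exceeds
the value $(1-\epsilon)(1-\exp(-\sqrt{n_1}/2))^{n_2}$ given there. For the
$300\times15000$ matrices studied in \cite{AWA}, Proposition~\ref{prop:prob} with
$\delta=0.01$ covers all ranks up to $50$ at $p=0.18$, with failure probability at
most $e^{-900}$.

\subsection{Examples}

The first example shows that exceptions occur under the hypotheses of \cite{AWA},
for every value of $r_\Omega$. Observed rows are listed in increasing order.

\begin{example}\label{ex:cross}
Let $r<r^*$, and observe the first $r$ rows and the first $r$ columns. The
constraint matrix consists of $r$ copies of each support $\{1,\dots,r,y\}$ with
$y>r$. Any $K'$ of these columns with $b$ distinct supports satisfy
$K'\le rb=rf-r^2$. Hence $A_r$ and $B_r$ hold. The last column of the data has only
$r$ samples, so $r_\Omega=r$. Almost surely the leading $r\times r$ block
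$\bU_{11}$ is invertible, and then
\[
\begin{pmatrix}
\bU_{11}&\bU_{12}\\ \bU_{21}&\bU_{21}\bU_{11}^{-1}\bU_{12}
\end{pmatrix}
\]
is a completion of rank $r$. Both alternatives of \cite[Theorem~1]{AWA} thus fail
with probability one.
\end{example}

The proof in \cite{AWA} uses $r_\Omega+1$ samples in each column, but assuming this
does not repair the statement. The pattern
\[
\begin{pmatrix}a&b\\ c&*\\ *&e\end{pmatrix}
\]
has $\SO=\{1\}$, and it has the rank-one completion $(a,c,ae/b)^\top(1,b/a)$
whenever $ab\ne0$. The gap in that proof is that it treats the coefficients of a
linear equation among the samples as constants. They depend on the completion, and
hence on the data.

The second example shows that $\SO$ need not be an interval.

\begin{example}\label{ex:gap}
In a $12\times4$ matrix, observe all of the first column and rows $4,\dots,12$ of
the other three. For $r=3$ the constraint matrix has $27$ columns: the nine
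supports $\{1,2,3,y\}$ with $y\ge4$, and three copies of each $\{4,5,6,y\}$ with
$y\ge7$. Choose $a$ columns of the first kind, together with columns of the second
kind having $b$ distinct supports, so that $K'\le a+3b$. If $ab=0$, then
$f=a+b+3$. Otherwise $f\ge b+6$. Since $a\le9$, in both cases $K'\le3f-9$. Thus
$3\in\SO$.

For $r=2$, row $3$ meets only one constraint column. Any $20$ constraint columns
therefore include $19$ with $2f-4\le18$, and so $2\notin\SO$.
\end{example}

\begin{remark}
In \cite{AWA}, the set $\SO$ is meant to consist of the ranks at which $\Omega$ is
generically finitely completable. Corollary~\ref{cor:awa} also holds with this
definition. Indeed, that property is equivalent to injectivity of the sampling map
on the $D_r$-dimensional tangent space $\{\mathbf A\bY+\bX\mathbf B\}$ at generic
rank-$r$ factors $\bX,\bY$ \cite{KTT}, which again forces $N\ge D_r$. With this
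definition $\SO$ is an interval, because deleting the last column of $\bX$ and the
last row of $\bY$ replaces the tangent space by a subspace of it.
\end{remark}

\section{CP-Rank Tensor}\label{sec:cp}

Define $T_r$ and $R_r$ as before, with CP rank in place of matrix rank, and put
$D_r^{\rm CP}=r(n_1+\dots+n_d-d+1)$. The following theorem is the corrected form of
\cite[Theorem~2]{AWA}.

\begin{theorem}\label{thm:cp}
For the model \eqref{eq:cp}, Statement $T_r$ holds if and only if $r^*\le r$ or
Assumption $R_r$ holds. Moreover, $R_r$ holds whenever $N>D_r^{\rm CP}$.
\end{theorem}

\begin{proof}
The tensors of CP rank at most $r$ are the image of a polynomial map of their
factors, the factors can be padded with zeros, and a tensor with a single nonzero
entry has rank one. The proofs of Lemma~\ref{lem:key}, Theorem~\ref{thm:main} and
Proposition~\ref{prop:conv} use nothing else about matrices, so they give the first
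claim.

For the second claim, consider sums of $r$ rank-one terms in which the first
coordinate of each $\mathbf a_i^l$ with $i<d$ equals $1$. Their samples are $N$
polynomials of degree at most $d$ in $D_r^{\rm CP}$ variables. The count in
Lemma~\ref{lem:count}, with $dk$ in place of $2k$, gives a polynomial $P\ne0$ that
vanishes on these samples. Moving scalars into $\mathbf a_d^l$ shows that $P$
vanishes whenever those first coordinates are nonzero. By continuity, $P$ is an
$r$-relation.
\end{proof}

A correction is needed here too. Observe the positions $(1,1,1)$, $(2,1,1)$,
$(1,2,1)$ and $(1,1,2)$ of a $2\times2\times2$ tensor. The CP assumptions of
\cite{AWA} hold for $r=1$ and for no larger $r$. Yet every tensor with
$\mathcal U(1,1,1)\ne0$ has a rank-one completion, namely the outer product of its
three observed fibers divided by $\mathcal U(1,1,1)^2$.

Corollary~\ref{cor:opt} and Proposition~\ref{prop:prob} carry over with the same
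proofs, with $D_r^{\rm CP}$ in place of $D_r$ and $n_1\cdots n_d$ in place of
$n_1n_2$. This recovers \cite[Corollary~8]{AWA}. Its hypotheses imply $n_i=n$ for
all $i$, $n>r(d-2)$ and $p>6r/n^{d-2}+n^{-(d-2)/4}$. Then
$D_r^{\rm CP}\le rdn\le6rn^2$, so we may take $\delta=n^{-(d-2)/4}$. The resulting
probability $1-\exp(-2n^2\sqrt{n^{d-2}})$ exceeds the value
$(1-\epsilon)(1-\exp(-\sqrt{n^{d-2}}/2))^{n^2}$ given there.

\section{Conclusions}\label{sec:concl}

A rank-$r$ completion certifies that generic data has rank at most $r$ exactly when
the sampled entries of rank-$r$ data satisfy a polynomial relation. A parameter
count supplies a relation, and one derivative shows that a relation of least degree
fails for generic data of any larger rank. This proves the main theorem of
\cite{AWA} and its CP analogue wherever their rank bounds are valid, and it
strengthens their probabilistic forms. The three vector-rank theorems of
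\cite{AWA}, for multi-view, Tucker and tensor-train data, are separate statements
and are not treated here.

\end{document}
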